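# Maximal Segments in Pure Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Desolneux, Moisan and Morel rate a segment of a binary sequence by its binomial tail. They call it maximal if it is at least as meaningful as its parts and more meaningful than every longer segment containing it. We ask what this rule retains when no detection threshold is applied and the sequence consists of $n$ independent Bernoulli variables with a fixed parameter $p\in(0,1)$. We prove three limit laws as $n\to\infty$. The number of maximal segments is equivalent in $L^1$ to $C_p\,n/(\ln n\,\ln\ln n)$, with an explicit constant $C_p$. The fraction of the line that they cover is equivalent in $L^1$ to $\ln\ln n/\ln n$, whatever $p$ is. The length of the longest one, divided by $\sqrt{n\ln n}$, converges to a Fréchet law of index 2. All three results concern the exact binomial tail.

## 1 Introduction

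The detection method of Desolneux, Moisan and Morel [6, 7] has two stages. A segment with $k$ aligned points among $l$ is first declared meaningful if the binomial tail $P(k,l)$ is below a threshold. A meaningful segment is then kept only if it is *maximal*, that is, if it wins the comparison with its parts and with the segments of which it is a part. The second stage models the masking phenomenon of Gestalt theory.

The first stage is justified by a computation in pure noise. The second is studied in [7] only as a deterministic rule, mainly through the conjecture that maximal segments do not meet. Yet maximality is defined there for all segments, meaningful or not, and it involves no threshold. One can therefore submit it to the same test: **what does masking alone leave of a line of pure noise?**

On an infinite line it leaves nothing, because the law of the iterated logarithm puts every segment inside a more meaningful one. For a line of $n$ independent points and a fixed precision $p$, we prove the following as $n\to\infty$.

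* The longest maximal segment has length at most $x\sqrt{n\ln n}$ with a probability tending to $\exp(-1/(4C_px^2))$ (Theorem 1).
* There are about $C_p\,n/(\ln n\,\ln\ln n)$ maximal segments. Their binomial tails, multiplied by $\ln n\,(\ln\ln n)^2$, are asymptotically distributed as a standard exponential variable (Theorem 2).
* They cover about $n\ln\ln n/\ln n$ points (Theorem 3).

Masking thus creates a threshold of its own, of order $1/(\ln n\,(\ln\ln n)^2)$, which does not depend on $p$.

**Earlier work.** The closest results concern the multiscale scan statistic, which is the score of the single best segment. Siegmund and Venkatraman [16], and independently Kabluchko [11], found its Gumbel limit in Gaussian noise. Kabluchko and Wang [12] treated standardized sums of light-tailed variables. For segments with one fixed endpoint, the corresponding result is the theorem of Darling and Erdős [5]. In these works all segments are compared with one deterministic level. Here each segment is compared with those nested with it, at its own random level. Theorems 1 to 3 describe segments far less significant than the best one, and we know of no earlier version of them for any noise model. The maximal scoring subsequences of Ruzzo and Tompa [14] are different objects, defined from an additive score.

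Several of our tools come from that literature. We count clumps of significant segments as in Aldous [1], and we control pairs of clumps by the double sum method of Pickands [13], as in [11, 12]. Multiscale grids of intervals are standard (see [2, 12]). The function $\rho/I$ below is the Bernoulli form of the overshoot correction of Siegmund [15]. Propositions 2, 3 and 6 are binomial counterparts of Gaussian estimates in [11, 16], and Proposition 4 is a Darling–Erdős estimate with two free endpoints. We do not use the conjecture of [7].

Section 2 gives the definitions, and Section 3 the estimates we need on the binomial law. Section 4 counts the segments that beat their close neighbours. Section 5 computes the probability of escaping masking by much shorter and by much longer segments. The theorems are proved in Sections 6 and 7. Section 8 applies the same estimates to the number of false alarms.

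## 2 Definitions

### 2.1 Maximal segments of a random line

Fix $p\in(0,1)$ and put $q=1-p$. Under $\mathbb P_x$, the variables $(X_i)_{i\in\mathbb Z}$ are independent and Bernoulli with parameter $x$. We write $\mathbb P=\mathbb P_p$, $S_j=X_1+\dots+X_j$ and
$$P(k,l)=\mathbb P[S_l\ge k],\qquad \tau(k,l)=-\ln P(k,l).$$
A *segment* $A$ is a finite nonempty interval of integers. It has length $|A|$, count $S(A)=\sum_{i\in A}X_i$ and *score* $\tau(A)=\tau(S(A),|A|)$. We call $A$ *$t$-high* if $\tau(A)\ge t$. A family of segments is $t$-high if one of its members is. Clearly
$$\mathbb P[A\text{ is }t\text{-high}]\le e^{-t},\qquad \tau(A)\le |A|\ln(1/p).\tag{1}$$

**Definition 1 (maximal segment [7])** *A segment $A$ of the line $[1,n]$ is maximal if $\tau(B)\le\tau(A)$ for all segments $B\subset A$, and $\tau(B)<\tau(A)$ for all segments $B$ with $A\subsetneq B\subset[1,n]$.*

Let $M_n$ be the number of maximal segments, $U_n$ the number of points in their union, and $D_n$ their greatest length. Two maximal segments are never nested, so they have distinct first points.

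Constants $c,C>0$ may change from line to line. They depend only on $p$ and on parameters declared fixed. We write $a\asymp b$ for $ca\le b\le Ca$.

### 2.2 The constant $C_p$

Let $K(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$. It satisfies
$$2(x-y)^2\le K(x,y)\le \frac{(x-y)^2}{y(1-y)}.\tag{2}$$
For $p<r<1$, put
$$I(r)=K(r,p),\qquad \theta(r)=I'(r)=\ln\frac{rq}{p(1-r)},\qquad s(r)=p+\frac{K(p,r)}{\theta(r)}=r-\frac{I(r)}{\theta(r)}.$$
Since $s=\theta^{-1}\ln(q+pe^\theta)$, the function $s$ is strictly increasing. We have $p<s(r)<r$, and $s(r)-p\sim(r-p)/2$ as $r\downarrow p$.

**Definition 2** *We set*
$$\rho(r)=\exp\Big(-\sum_{j\ge1}\frac{\mathbb P_p[S_j\ge js(r)]+\mathbb P_r[S_j<js(r)]}{j}\Big),\qquad C_p=\int_p^1\frac{r-p}{rq}\Big(\frac{\rho(r)}{I(r)}\Big)^2dr .$$

We have $0<\rho\le1$, and Lemma 4 will show that $\rho\sim I$ at $p$. Hence $0<C_p<\infty$.

### 2.3 Classical facts

We use the Berry–Esseen theorem and the following results.

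* **Hoeffding's inequalities** [10], the first two in their maximal form:
$$\mathbb P_x\big[\max_{j\le m}(S_j-xj)\ge a\big]\le e^{-2a^2/m},\qquad \mathbb P_x[\exists j\ge m:\ S_j-xj\ge\delta j]\le e^{-2m\delta^2},$$
$$\mathbb P[mK(S_m/m,p)\ge a]\le2e^{-a}.$$
The first two also hold for lower deviations. For a single sum, the first holds for sampling without replacement.
* **Harris's inequality** [9]. Under $\mathbb P_x$, two increasing events, or two decreasing events, are positively correlated.
* **The Sparre Andersen formula** [8, XII.7]. A random walk $(Y_j)$ satisfies $\mathbb P[Y_j\le0\ \forall j\ge1]=\exp(-\sum_j\mathbb P[Y_j>0]/j)$. For $N(-\mu,1)$ steps, this probability is equivalent to $\sqrt2\,\mu$ as $\mu\downarrow0$ (see [4]).
* **Poisson approximation** [3]. Suppose that each indicator $I_u$ of a finite family is independent of $(I_v)_{v\notin N_u}$, where $u\in N_u$. The total variation distance from $\sum I_u$ to the Poisson law with the same mean is at most a constant times $\sum_u\sum_{v\in N_u}\mathbb EI_u\,\mathbb EI_v+\sum_u\sum_{v\in N_u\setminus\{u\}}\mathbb E[I_uI_v]$.

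## 3 Estimates for the binomial law

### 3.1 The score and its derivatives

As in [7, Lemma 3], we extend $P$ to real arguments by
$$P(k,l)=\frac{\Gamma(l+1)}{\Gamma(k)\Gamma(l-k+1)}\int_0^p y^{k-1}(1-y)^{l-k}dy .$$
The extended score is increasing in $k$. Put $H(k,l)=lI(k/l)$ if $k>pl$, and $H(k,l)=0$ otherwise.

**Lemma 1** *Fix $r_1<1$. Uniformly for $p<r=k/l\le r_1$, as $H(k,l)\to\infty$,*
$$\partial_k\tau\sim\theta(r),\qquad (\partial_l+p\,\partial_k)\tau\sim-K(p,r).$$

**Proof:** Let $Y$ have a density proportional to $y^{k-1}(1-y)^{l-k}$ on $(0,p)$, and let $V=\ln\frac pq-\ln\frac Y{1-Y}\ge0$. Differentiation and the estimate $\Gamma'(z)/\Gamma(z)=\ln z+O(1/z)$ give
$$\partial_k\tau=\theta(r)+\mathbb EV+O(1/l),\qquad(\partial_l+p\,\partial_k)\tau=-K(p,r)+\mathbb EK(p,Y)+O(1/l).$$
The density of $V$ has logarithmic derivative at most $-a$, where $a=k-(l+1)p\sim l(r-p)$. So $V$ is stochastically smaller than an exponential variable of rate $a$. Taylor's formula gives $K(p,Y)\le V^2/8$. Since $\theta\asymp r-p$, $K(p,r)\asymp(r-p)^2$ and $H\asymp l(r-p)^2$, all relative errors are $O(1/H)$. □

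Let $k_t(l)$ be the least integer $k$ with $\tau(k,l)\ge t$, and put $d_0=1/I(\frac{1+p}2)$.

**Lemma 2**

1. *For integers $0\le k\le l$, we have $H\le\tau\le H+C\ln(2+H)$.*
2. *Fix $r_1\in(p,1)$. Uniformly for $l\ge t/I(r_1)$, as $t\to\infty$, the numbers $k=k_t(l)$ and $r=k/l$ satisfy $lI(r)\sim t$ and $\tau(k,l)-\tau(k-1,l)\sim\theta(r)\asymp\sqrt{t/l}$.*
3. *Let $t$ be large and let $A$ be $t$-high, with $|A|\ge d_0t$. If its count is lowered by at most $x$, or if at most $x$ points are appended to it, its score remains at least $t-Cx\sqrt{t/|A|}$.*

**Proof:** 1. The lower bound is Chernoff's. For the upper bound, let $H_0$ be a large constant and suppose first that $H\ge H_0$. Stirling's formula gives $\mathbb P[S_l=k]\ge ce^{-H}/\sqrt l$. If $k/l\ge\frac{1+p}2$, then $l\le CH$ and we are done. Otherwise Lemma 1 gives
$$\frac{\mathbb P[S_l=k]}{P(k,l)}\le\tau(k+1,l)-\tau(k,l)\le C\sqrt{H/l},$$
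so that $P(k,l)\ge ce^{-H}/\sqrt H$. If $H<H_0$, then either $l$ is bounded, or some $k'\ge k$ has $H_0\le H(k',l)\le H_0+C$. In both cases $\tau(k,l)$ is bounded.

2. We have $k\le\lceil r_1l\rceil$, so $H(k,l)-H(k-1,l)$ is bounded. By part 1, both terms are equivalent to $t$. Now apply Lemma 1.

3. The binomial tail is log-concave in the integer $k$. By part 2, all increments of $\tau(\cdot,l)$ below $k_t(l)$ are therefore at most $C\sqrt{t/l}$. For appended points, use $P(k,l+j)\le P(k-j,l)$. □

### 3.2 Two lemmas on Bernoulli walks

**Lemma 3** *Let $E$ be an increasing event depending on $X_1,\dots,X_m$. Let $r=k/m$ and $\delta>0$ satisfy $r\pm\delta\in(0,1)$, and put $\beta=e^{-2m\delta^2}$. Then*
$$\mathbb P_{r-\delta}[E]-\beta\,\mathbb P_r[E]\le\mathbb P[E\mid S_m=k]\le\frac{\mathbb P_{r+\delta}[E]}{1-\beta}.$$

**Proof:** The middle term is nondecreasing in $k$ and does not depend on the Bernoulli parameter. The upper bound follows from $\mathbb P_{r+\delta}[S_m\ge k]\ge1-\beta$. For the lower bound, write $\mathbb P_{r-\delta}[E]\le\mathbb P[E\mid S_m=k]+\mathbb P_{r-\delta}[E,\,S_m>k]$. On $\{S_m>k\}$, the likelihood ratio of $\mathbb P_{r-\delta}$ to $\mathbb P_r$ is at most $e^{-mK(r,r-\delta)}\le\beta$. □

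We call $r_0\in[p,1)$ *regular* if $r_0=p$ or if $s(r_0)$ is irrational. Only countably many values are not regular.

**Lemma 4** *As $r\downarrow p$, we have $\rho(r)\sim I(r)$. Moreover, let $r>p$ tend to a regular $r_0$, let $x=r+o(r-p)$, and let $\sigma,\sigma'$ be irrational numbers of the form $s(r)+o(r-p)$. Then*
$$\mathbb P_p[S_j<\sigma j\ \ \forall j\ge1]\cdot\mathbb P_x[S_j>\sigma'j\ \ \forall j\ge1]\sim\rho(r).$$

**Proof:** By the Sparre Andersen formula, the product equals $\exp(-\sum_ja_j/j)$, where $a_j=\mathbb P_p[S_j\ge\sigma j]+\mathbb P_x[S_j<\sigma'j]$. The number $\rho(r)$ has the same form, with $\sigma=\sigma'=s(r)$ and $x=r$.

If $r_0>p$, then $a_j\le2e^{-cj}$ and $js(r_0)$ is never an integer. By dominated convergence, both expressions tend to $\rho(r_0)$.

If $r_0=p$, put $\mu=(\sigma-p)/\sqrt{pq}$ and $\mu'=(x-\sigma')/\sqrt{x(1-x)}$. Let $b_j=\bar\Phi(\mu\sqrt j)+\bar\Phi(\mu'\sqrt j)$, where $\bar\Phi$ is the standard Gaussian tail. The Berry–Esseen theorem gives $|a_j-b_j|\le C/\sqrt j$. For fixed $j$, we have $b_j\to1$. Since $\sigma$ and $\sigma'$ tend to $p$ from above, we also have $a_j\to\mathbb P[S_j>pj]+\mathbb P[S_j\le pj]=1$. Hence $\sum(a_j-b_j)/j\to0$, and both expressions are equivalent to
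$$2\mu\mu'\sim\frac{(r-p)^2}{2pq}\sim I(r).\qquad\square$$

## 4 Peaks

In Sections 4 and 5, segments range over $\mathbb Z$ and $T$ is a parameter tending to infinity. We put $\eta=T^{-1/4}$. To a segment $A$ we attach the width $w=\lfloor\eta|A|\rfloor$. A segment $B$ is *close to $A$* if each of its endpoints is within $w$ of the corresponding endpoint of $A$.

**Definition 3 (peaks)** *Suppose that $T/3\le\tau(A)\le4T$. We call $A$ a weak peak if $\tau(B)\le\tau(A)$ for every $B$ that is close to $A$ and shares an endpoint with it. We call $A$ a strong peak if $\tau(B)<\tau(A)$ for every $B\ne A$ close to $A$.*

Weak peaks will give upper bounds for maximal segments, and strong peaks lower bounds. A statement about "peaks" applies to both kinds.

**Proposition 1** *Let $|A|=l$, $\tau(k,l)\in[T/3,4T]$ and $r=k/l$. The probability $\mathbb P[A\text{ is a peak}\mid S(A)=k]$ is at most $CT^2/l^2$. If $r$ tends to a regular value, it is equivalent to $\rho(r)^2$.*

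**Proof:** We begin with the equivalence. By Lemma 2 and (2), $r-p\asymp\sqrt{T/l}$. Consider the region of real pairs $(k',l')$ with
$$|l'-l|\le2w,\qquad|k'-k-p(l'-l)|\le2w(r-p).$$
There $k'/l'-p=(r-p)(1+O(\eta))$. So Lemma 1 gives, uniformly in the region and for $\sigma\in[p,r]$,
$$(\partial_l+\sigma\partial_k)\tau=\theta(r)\big(\sigma-s(r)+o(r-p)\big).$$
We can thus choose irrational numbers $s_\pm=s(r)+o(r-p)$ such that, in the region, $\tau$ strictly decreases in the direction $(s_-,1)$ and strictly increases in the direction $(s_+,1)$.

At each end of $A$, the *outer walk* counts the ones among the $j$ nearest points outside $A$. The *inner walk* does the same inside $A$. Let $E(\sigma,\sigma')$ be the event that, for $1\le j\le w$, both outer walks are below $\sigma j$ and both inner walks are above $\sigma'j$. Given $S(A)=k$, we claim that
$$E(s_-,s_+)\subset\{\text{strong peak}\}\subset\{\text{weak peak}\}\subset E(s_+,s_-).$$
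Indeed, on $E(s_-,s_+)$, a close segment obtained by adding $i$ points and removing $j$ points, with $i+j>0$, has score at most $\tau(k+s_-i-s_+j,\,l+i-j)<\tau(k,l)$. If $E(s_+,s_-)$ fails, then an outer walk exceeds $s_+j$ or an inner walk is below $s_-j$. Adding or removing those $j$ points strictly increases the score.

It remains to estimate the conditional probability of $E(\sigma,\sigma')$ for $\sigma,\sigma'\in\{s_-,s_+\}$. The outer walks are independent of each other and of the points of $A$. The condition on the inner walks is an increasing event. We apply Lemma 3 to it with $m=l$ and $\delta=T^{1/4}/\sqrt l=o(r-p)$, so that $\beta\to0$. Under $\mathbb P_r$ and $\mathbb P_{r\pm\delta}$, the two inner walks are independent.

Finally, for each walk we may replace the range $j\le w$ by all $j\ge1$. By the inequalities of Harris and Hoeffding, this multiplies its probability by a factor between $1-e^{-cw(r-p)^2}$ and $1$, and $w(r-p)^2\asymp\eta T\to\infty$. Lemma 4 now gives the equivalent $\rho(r)^2$.

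The bound $CT^2/l^2$ could fail only along a sequence with $l/T\to\infty$. But then $r\to p$ and $\rho(r)\sim I(r)\asymp T/l$. □

Let $\gamma_l(t)$ be the probability that a given segment of length $l$ is a $t$-high peak. We write $\gamma^{\rm w}$ or $\gamma^{\rm s}$ when the kind matters.

**Proposition 2 (density of peaks)** *For all $t$ and $l$, we have $\gamma_l(t)\le CT^2e^{-t}/l^2$, and $\gamma_l(t)=0$ if $l<cT$. Uniformly for $t\in[T/3,3T]$,*
$$\gamma_l(t)\sim\frac{t^2e^{-t}}{l^2}\ \text{ if }\ l/T\to\infty,\qquad\text{and}\qquad\sum_{l\ge1}\gamma_l(t)\sim C_p\,te^{-t}.$$

**Proof:** The first assertions follow from (1) and Proposition 1. They also show that scores above $t+\sqrt t$ are negligible in both equivalences. For the remaining scores, $lI(r)\sim t$.

If $l/T\to\infty$, then $\rho(r)\sim t/l$, and $P(k_t(l),l)\sim e^{-t}$ by Lemma 2. This proves the first equivalence.

Next fix a regular $r_0>p$, put $u=1/I(r_0)$ and $\theta=\theta(r_0)$, and let $l\sim ut$. Define the real number $\kappa_l$ by $\tau(\kappa_l,l)=t$, and put $\xi_l=\lceil\kappa_l\rceil-\kappa_l$. Proposition 1 and Lemma 1 give
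$$e^t\gamma_l(t)=\rho(r_0)^2e^{-\theta\xi_l}+o(1),\qquad\kappa_{l+1}-\kappa_l\to s(r_0).$$
On any fixed number of consecutive values of $l$, the sequence $\xi_l$ thus follows an irrational rotation of the circle, up to $o(1)$. Such a rotation is equidistributed, uniformly in its starting point. So the average $\bar\gamma_l$ of $\gamma_l(t),\dots,\gamma_{l+\lfloor\sqrt t\rfloor}(t)$ satisfies
$$e^t\bar\gamma_l\to\rho(r_0)^2\,\frac{1-e^{-\theta}}{\theta}.$$
We have $\sum_l\gamma_l(t)=t\int_0^\infty\bar\gamma_{\lceil ut\rceil}\,du$ and $e^t\bar\gamma_{\lceil ut\rceil}\le C\min(1,u^{-2})$. By (1), the integrand eventually vanishes for $u<1/\ln(1/p)=1/I(1)$. Dominated convergence concludes the proof, since $|du|=\theta\,dr_0/I(r_0)^2$ and $1-e^{-\theta}=(r_0-p)/(r_0q)$. □

## 5 The probability of being masked

### 5.1 Cells

A *scale* is a power of two $h\ge T/(10\ln(1/p))$. Put $g=\lceil h/T\rceil\asymp h/T$. A *cell* of scale $h$ is the set, assumed nonempty, of segments with length in $[h,2h)$ whose first and last points lie in two prescribed intervals of the form $(ig,(i+1)g]$. By (1), every $T/5$-high segment belongs to a cell.

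The *support* of a cell is the union of its segments, and its *core* is their intersection. Both have length in $[h/2,4h]$. Two segments of a cell are close to each other, so **a cell contains at most one strong peak**. Counting the positions of the endpoints, we find
$$\#\{\text{cells of scale }h\text{ whose support meets a given interval of length }m\}\le CT^2(1+m/h).\tag{3}$$

**Lemma 5** *Let $Q,Q'$ be cells of scales $h,h'$, and let $t\in[T/4,4T]$.*

1. *$\mathbb P[Q\text{ is }t\text{-high}]\le Ce^{-t}$.*
2. *If the supports are disjoint, or if $h\ge T^4h'$, then $\mathbb P[Q\text{ and }Q'\text{ are }t\text{-high}]\le Ce^{-2t}$.*
3. *In all cases, the probability that there are $t$-high segments $A\in Q$ and $B\in Q'$, with $B$ not close to $A$, is at most $\exp(-t-cT^{3/4})$.*

**Proof:** 1. We prove this for $t\in[T/5,4T]$. If $h<8d_0T$, the cell has a bounded number of members and (1) suffices.

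Otherwise, let $A_0$ be the core, $l_0=|A_0|$ and $k_0=k_t(l_0)$. By Lemmas 1 and 2,
$$\tau(k_0-1+pj,\,l_0+j)\le\tau(k_0-1,l_0)<t\qquad(0\le j\le2g).$$
Let $Y$ be the sum of the maxima, over $0\le j\le g$, of the two centred outer walks of $A_0$. If $Q$ is $t$-high, then $S(A_0)+Y>k_0-1$. By Lemma 2, this implies
$$\tau(A_0)\ge t-C(Y+1)\sqrt{T/h}.\tag{4}$$
The variable $Y$ is independent of $S(A_0)$, and Hoeffding's inequality gives $\mathbb P[Y\sqrt{T/h}\ge a]\le2e^{-ca^2}$. So (4) has probability at most $e^{-t}\,\mathbb E\exp(C(Y+1)\sqrt{T/h})\le Ce^{-t}$.

2. Disjoint supports give independence. If $h\ge T^4h'$, resample the variables in the support of $Q'$. Except with probability $Ce^{-cT^2}$, no segment has its count changed by more than $T\sqrt{h'}$. In that case, by Lemma 2, if $Q$ was $t$-high then it is $(t-1)$-high for the new sequence. This last event is independent of the original variables in the support of $Q'$, so part 1 concludes.

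3. If $B$ is not close to $A$, then $|A\triangle B|\ge\eta|A|$, and hence $|A\triangle B|\ge\frac\eta2|A\cup B|$. For a cell of scale less than $8d_0T$, we take a union bound over its members. For a larger cell, we replace the segment by the core. By (4), the core is $(t-T^{2/3})$-high, apart from an event of probability $2\exp(-cT^{4/3})$.

It is therefore enough to consider two fixed segments $A,B$ with $|A\triangle B|\ge\frac\eta3|A\cup B|$, and the event that both are $(t-T^{2/3})$-high. By symmetry, we may assume that $J=B\setminus A$ has $|J|\ge\eta|B|/6$.

For a finite set $F$, put $r_F=S(F)/|F|$ and $\hat H(F)=|F|K(r_F,p)$, with $\hat H(\emptyset)=0$. On our event, Lemma 2 shows that $\hat H(A)$ and $\hat H(B)$ are at least $t'=t-2T^{2/3}$. If $F$ is the disjoint union of $F_1$ and $F_2$, then
$$\hat H(F_1)+\hat H(F_2)=\hat H(F)+|F_1|K(r_{F_1},r_F)+|F_2|K(r_{F_2},r_F).$$
Let $\Sigma=\hat H(A\cap B)+\hat H(A\setminus B)+\hat H(J)$. Applying the identity to $A$ and to $B$, and using (2), we get
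$$\Sigma\ge t'+2|J|(r_J-p)^2\qquad\text{and}\qquad\Sigma\ge t'+2|J|(r_J-r_B)^2.$$
Averaging these and using (2) again gives
$$\Sigma\ge t'+\tfrac12|J|(r_B-p)^2\ge t'(1+pq\eta/12).$$
The three terms of $\Sigma$ are independent, with tails at most $2e^{-a}$. Hence $\mathbb P[\Sigma\ge a]\le C(1+a)^2e^{-a}$. The claim follows because $\eta T=T^{3/4}$ is much larger than $T^{2/3}$. □

**Corollary 1** *Let $Q$ be a cell, $\mathcal C$ a deterministic family of cells, and $t\in[T/4,4T]$. The probability that there are a $t$-high $A\in Q$ and a $t$-high $B$ in a cell of $\mathcal C$, with $B$ not close to $A$, is at most*
$$e^{-t}\big(C|\mathcal C|e^{-t}+e^{-\sqrt T}\big).$$

**Proof:** By (3), part 2 of Lemma 5 applies, in one order or the other, to all but $CT^6$ cells $Q'$. Use part 3 for the others. □

For a finite family $\mathcal F$ of segments, let $N(\mathcal F)$ be the number of cells containing a member of $\mathcal F$. Let $\partial\mathcal F$ be the set of $A\in\mathcal F$ such that some segment close to $A$ lies outside $\mathcal F$.

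**Lemma 6** *If $N(\mathcal F)\le T^{10}$ and $t\in[T/3,3T]$, then*
$$\sum_{A\in\mathcal F}\gamma^{\rm s}_{|A|}(t)-e^{-t}\le\mathbb P[\mathcal F\text{ is }t\text{-high}]\le\sum_{A\in\mathcal F}\gamma^{\rm w}_{|A|}(t)+Ce^{-t}\big(1+N(\partial\mathcal F)\big).$$

**Proof:** If $\mathcal F$ is $t$-high, a member of highest score is a weak peak, or lies in $\partial\mathcal F$, or is $4T$-high. Part 1 of Lemma 5 gives the upper bound.

For the lower bound, let $Z\le T^{10}$ be the number of $t$-high strong peaks in $\mathcal F$. Two distinct strong peaks cannot each be close to the other. So part 3 of Lemma 5 gives
$$\mathbb P[Z\ge1]\ge\mathbb EZ-T^{10}\,\mathbb P[Z\ge2]\ge\mathbb EZ-T^{30}e^{-t-cT^{3/4}}.\qquad\square$$

### 5.2 Masking by a short part

**Proposition 3** *Let $F(m,t)$ be the event that $[1,m]$ contains no $t$-high segment of length at most $T^2$. Uniformly for $t\in[T/3,3T]$, $m\ge T^4$ and $|x-p|\le T^{-4}$,*
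$$\ln\mathbb P_x[F(m,t)]\sim-C_p\,m\,te^{-t}.$$

**Proof:** Let $\mathcal F$ consist of the segments of length at most $T^2$ in a block of length $T^3+O(T^2)$. A member of $\partial\mathcal F$ has length at least $T^2/2$, or lies within its width $w$ of an end of the block. So (3) gives $N(\mathcal F)=O(T^4)$ and $N(\partial\mathcal F)=O(T^3)$. By Lemma 6 and Proposition 2,
$$\mathbb P[\mathcal F\text{ is }t\text{-high}]\sim C_pT^3te^{-t}.$$
The same holds under $\mathbb P_x$, since the likelihood ratio on a block is $1+O(1/T)$.

Now place $(1+o(1))m/T^3$ disjoint blocks in $[1,m]$. Independence gives the upper bound on $\mathbb P_x[F(m,t)]$. For the lower bound, cover $[1,m]$ by $(1+o(1))m/T^3$ blocks with overlaps of length $\lceil T^2\rceil$, and apply Harris's inequality. □

### 5.3 Masking by a long whole

**Proposition 4** *Let $R\ge T^2$ and $\Lambda=\ln(R'/R)\in[T^2,e^{2T}]$. Let $G(t)$ be the event that no segment containing $0$, with length in $[R,R')$, is $t$-high. Uniformly in these parameters and in $t\in[T/3,2T]$,*
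$$\mathbb P[G(t)]=\exp\big(-(1+o(1))\Lambda t^2e^{-t}\big)+O(e^{-cT^2}).$$

**Proof:** Put $R_j=Re^{jT}$. Let $\mathcal F_j$ consist of the segments containing $0$ with length in $[R_j,R_{j+1})$. It involves $O(T)$ scales, so $N(\mathcal F_j)=O(T^3)$.

A member of $\partial\mathcal F_j$ has length within a factor 2 of $R_j$ or $R_{j+1}$, or has an endpoint within $w$ of $0$. The first case accounts for $O(T^2)$ cells, and the second for $O(\eta T^2)$ cells per scale. So $N(\partial\mathcal F_j)=o(T^3)$. Exactly $l$ segments of length $l$ contain $0$. Hence Lemma 6 and Proposition 2 give, uniformly in $j\ge0$,
$$\mathbb P[\mathcal F_j\text{ is }t\text{-high}]\sim\sum_{R_j\le l<R_{j+1}}l\cdot\frac{t^2e^{-t}}{l^2}\sim Tt^2e^{-t}.\tag{5}$$
Harris's inequality, applied to the first $\lceil\Lambda/T\rceil$ families, proves the lower bound.

For the upper bound, let $\mathcal F_j'\subset\mathcal F_j$ consist of the members of length at least $T^4R_j$. The estimate (5) also holds for $\mathcal F_j'$. For each $j<\lfloor\Lambda/T\rfloor$, build a sequence $X^{(j)}$ from $X$ by resampling the variables in $(-R_j,R_j)$, with fresh variables for each $j$. Let $E_j$ be the event that $\mathcal F'_j$ is $(t+\eta)$-high for $X^{(j)}$. The events $E_j$ are independent, and each has probability equivalent to $Tt^2e^{-t}$.

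Except with total probability $C\Lambda e^{-cT^2}$, the counts of any segment for $X$ and $X^{(j)}$ differ by at most $T\sqrt{R_j}$, for all these $j$. For a member of $\mathcal F'_j$, the corresponding loss in Lemma 2 is $O(T^{-1/2})$, which is less than $\eta$. So outside the exceptional event, $G(t)$ implies that no $E_j$ occurs. □

We shall integrate these two propositions against the law of the score of a peak, by means of the next lemma.

**Lemma 7** *Let $\nu_T$ be measures on $\mathbb R$ such that, for every $y$, $\nu_T[y,\infty)\le Ce^{-y}$ and $\nu_T[y,\infty)\to e^{-y}$. Let $f_T:\mathbb R\to[0,1]$ converge locally uniformly to $\exp(-ae^{-y})$, where $a>0$. Suppose that $f_T(y)\le\exp(-ce^{-y})$ for all $y\le0$ in the support of $\nu_T$. Then, for $-\infty\le y_0<\infty$,*
$$\int_{y\ge y_0}f_T\,d\nu_T\to\frac{1-\exp(-ae^{-y_0})}a.$$

**Proof:** On compact intervals, $\nu_T$ converges weakly to $e^{-y}dy$. The half-line $[y,\infty)$ contributes at most $Ce^{-y}$. For $y\le-1$, the interval $[y,y+1)$ contributes at most $Ce^{-y}\exp(-ce^{-y-1})$. Both tails are therefore uniformly small. □

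## 6 Long maximal segments

A segment $A\subset[1,n]$ is *interior* if the line has at least $|A|$ points on each side of it. Otherwise it is *marginal*.

**Lemma 8** *With probability $1-O(n^{-1/4})$, every marginal maximal segment has length less than $\sqrt n$.*

**Proof:** Take $T=\frac13\ln n$. A run of $\lceil T/\ln(1/p)\rceil$ ones is $T$-high and has probability at least $pe^{-T}$. So, except with probability $n\exp(-cn^{1/6}/\ln n)$, every segment of the line with length at least $\sqrt n$ contains such a run. Such a segment can then be maximal only if it is $T$-high. By (3), the marginal segments occupy $O(T^3)$ cells. Lemma 5 bounds the probability that one of them is $T$-high by $CT^3n^{-1/3}$. □

**Proposition 5** *Let $|A|=l\to\infty$ and $T=\ln l+O(1)$, and fix $y_0\in[-\infty,\infty)$. Let $A^\circ$ be $A$ with $w$ points removed at each end. Let $W(A,y_0)$ be the event that $A$ is a peak, that $\tau(A)\ge\ln(lT)+y_0$, and that no segment of $A^\circ$ with length at most $T^2$ has a higher score than $A$. Then*
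$$\mathbb P[W(A,y_0)]\sim\frac{\ln l}{C_p\,l^3}\big(1-\exp(-C_pe^{-y_0})\big).$$
*Consequently, uniformly in $n$ and in the interior segment $A$ of length $l$,*
$$\mathbb P[A\text{ is maximal}]\le(1+o(1))\frac{\ln l}{C_p\,l^3}.\tag{6}$$

**Proof:** Condition on $S(A)=k$, where $t=\tau(k,l)\in[T/3,4T]$, and on all variables outside $A^\circ$. These data determine whether $A$ is a peak, and they determine $S(A^\circ)$. The arrangement of the ones in $A^\circ$ remains uniform.

We have $k/l-p=O(\sqrt{T/l})$. Given $S(A)=k$, Hoeffding's inequality for sampling without replacement shows that the density of ones in $A^\circ$ is within $l^{-1/3}$ of $p$, except with probability $O(e^{-cl^{1/3}})$.

The last condition in $W(A,y_0)$ is a decreasing event. Up to translation, it lies between $F(|A^\circ|,t)$ and $F(|A^\circ|,t+1/T)$. Apply Lemma 3 to its complement with $\delta=l^{-1/3}$, and then Proposition 3. For $t\le2T$, its conditional probability is
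$$\exp\big(-(1+o(1))C_p\,l\,te^{-t}\big)+O(e^{-cl^{1/3}}).$$
The terms $O(e^{-cl^{1/3}})$ are negligible. Write $t=\ln(lT)+y$, so that $lte^{-t}=(t/T)e^{-y}$. By Proposition 2, the measures defined by $\nu_T[y,\infty)=l^3T^{-1}\gamma_l(\ln(lT)+y)$ satisfy the assumptions of Lemma 7. That lemma, with $a=C_p$, proves the equivalence.

For (6), take $T=\ln l$. If $A$ is interior and maximal with score in $[T/3,4T]$, then $W(A,-\infty)$ holds for weak peaks. A score above $4T$ has probability at most $l^{-4}$. If $A$ is maximal with score below $T/3$, it contains no $T/3$-high segment. By Proposition 3, this has probability at most $\exp(-cl^{2/3})$. □

**Theorem 1 (the longest maximal segment)** *For fixed $p\in(0,1)$ and $x>0$,*
$$\lim_{n\to\infty}\mathbb P\big[D_n\le x\sqrt{n\ln n}\,\big]=\exp\Big(-\frac1{4C_px^2}\Big).$$

**Proof:** Put $\ell=\sqrt{n\ln n}$ and $T=\ln\ell\sim\frac12\ln n$. Fix $x'>x$ and $y_0\in\mathbb R$. Among the interior segments with length in $(x\ell,x'\ell]$, let $Z$ count the maximal ones. Let $Z'$ count those that satisfy $W(A,y_0)$ as strong peaks. Proposition 5 gives
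$$\limsup\mathbb EZ\le\lambda=\frac{x^{-2}-x'^{-2}}{4C_p},\qquad\mathbb EZ'\to\lambda'=\lambda\big(1-\exp(-C_pe^{-y_0})\big).$$
The segments counted by $Z'$ are $t$-high for $t=\ln(x\ell T)+y_0$. By (3), they lie in a fixed family of $O(nT^2/\ell)=O(e^t)$ cells.

*The variable $Z'$ is asymptotically Poisson.* It is a sum of indicators, one for each of these cells, each with mean $O(e^{-t})$. Each indicator depends only on the variables within distance $O(\ell)$ of the support of its cell. So the dependency neighbourhoods have size $O(T^2)$. By part 3 of Lemma 5, the product of two distinct indicators has mean at most $2\exp(-t-cT^{3/4})$. The error in the Poisson approximation is thus $O(T^2e^{-t}+T^2e^{-cT^{3/4}})$, and $\mathbb P[Z'=0]\to e^{-\lambda'}$.

*The segments counted by $Z'$ are nearly all maximal.* Suppose that $A$, in a cell $Q$, is counted by $Z'$ and is not maximal. Let $B$ be a segment that violates Definition 1. Then $B$ is $t$-high, it meets $A$, and it is not close to $A$. Either $|B|>T^2$, or $B$ meets $A\setminus A^\circ$. By (3), these two possibilities confine $B$ to a family of
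$$O(T^3+\ell)+O(T^3+\eta\ell T)=o(e^t)$$
cells, which depends only on $Q$. Summing Corollary 1 over $Q$, we see that the expected number of such $A$ tends to $0$.

It follows that $\limsup\mathbb P[Z\ne Z']\le\lambda-\lambda'$. Letting $y_0\to-\infty$ gives $\mathbb P[Z=0]\to e^{-\lambda}$. By (6), the expected number of interior maximal segments longer than $x'\ell$ is at most $C/x'^2$, with $C$ independent of $x'$. Lemma 8 disposes of the marginal segments, and we conclude by letting $x'\to\infty$. □

## 7 Number and coverage of maximal segments

A very long segment is mostly masked by its short parts. For a typical maximal segment, the deciding comparison is with the long segments that contain it.

**Theorem 2 (number of maximal segments)** *For fixed $p\in(0,1)$, as $n\to\infty$,*
$$\frac{\ln n\,\ln\ln n}{n}\,M_n\to C_p\qquad\text{in }L^1.$$
*Moreover, for each $x>0$, the proportion of maximal segments $A$ such that*
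$$P(S(A),|A|)\le\frac{x}{\ln n\,(\ln\ln n)^2}$$
*converges in probability to $1-e^{-x}$.*

**Theorem 3 (covered fraction)** *For fixed $p\in(0,1)$, as $n\to\infty$,*
$$\frac{\ln n}{\ln\ln n}\cdot\frac{U_n}n\to1\qquad\text{in }L^1.$$

**Proof of Theorems 2 and 3:** Let $T$ be the large root of $e^T=T^2\ln n$, so that $T\sim\ln\ln n$. Put
$$L=e^TT^{-3/2},\qquad R=e^{4T},\qquad R'=ne^{-2T}.$$
Then $\Lambda=\ln(R'/R)\sim e^T/T^2$. We give a segment of length $l$ a weight $\varphi(l)$ and define a number $\omega$ as follows:
$$\varphi(l)=1,\ \ \omega=C_pTe^{-T}\ \text{ for Theorem 2};\qquad\varphi(l)=l,\ \ \omega=T^3e^{-T}\ \text{ for Theorem 3}.$$
In both cases, $n\omega$ is the announced equivalent. By Proposition 2, the measures defined by
$$\nu_T[y,\infty)=\omega^{-1}\sum_{l\le L}\varphi(l)\gamma_l(T+y)\tag{7}$$
satisfy the assumptions of Lemma 7. For the second weight, this is because $\sum_{T^2<l\le L}1/l\sim T$, while $\sum_{cT\le l\le T^2}1/l=o(T)$.

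*Step 1: negligible segments.* Call a segment *central* if its length is at most $L$ and its distance to both ends of the line is at least $R'$. There are three kinds of other maximal segments.

* The interior ones longer than $L$. By (6), their expected number is $O(nT/L^2)$, and their expected total length is $O(nT/L)=O(nT^{5/2}e^{-T})$.
* The marginal ones. By Lemma 8, they cover $O(n^{3/4})$ points on average.
* The non-central ones of length at most $L$. They cover $O(R'+L)$ points.

In the last two cases the same bounds apply to the number of segments, since first points are distinct. So the non-central segments contribute $o(n\omega)$ to $\mathbb EM_n$ or to $\mathbb EU_n$, respectively.

*Step 2: upper bound.* Let $A$ be central, with first point $a$. Build $X'$ from $X$ by resampling the variables within distance $w$ of $A$, including those of $A$. Let $G'(t)$ be the event of Proposition 4 for $X'$, with $a$ in place of $0$. The sequence $X'$ is independent of the variables that determine $\tau(A)$ and decide whether $A$ is a peak.

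Take a segment of length at least $R$ which is high at a level of order $T$. Passing between $X$ and $X'$ changes its count by at most $2L$, and taking its union with $A$ appends at most $L$ points. By Lemma 2, these operations lower the level by
$$O(L\sqrt{T/R})=o(1/T).\tag{8}$$
So if $A$ is maximal and $\tau(A)\le t$, where $t\in[T/3,4T]$, then $G'(t+1/T)$ holds. Otherwise, some segment $B\cup A$ of the line would have a higher score than $A$.

With $t=T/3$, Proposition 4 shows that $A$ is maximal with score below $T/3$ with probability $O(e^{-cT^2})$. A score above $4T$ has probability at most $e^{-4T}$. Both cases are negligible, as is the additive error in Proposition 4, because $\sum_{l\le L}\varphi(l)\le e^{2T}$. In the remaining case, a maximal $A$ is a weak peak. For $t=T+y$, we have $\Lambda t^2e^{-t}\sim(t/T)^2e^{-y}$. So Proposition 4, (7) and Lemma 7 give, for $-\infty\le y_0<\infty$,
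$$\mathbb E\sum_{\substack{A\text{ central, maximal}\\ \tau(A)\ge T+y_0}}\varphi(|A|)\le\big(1-\exp(-e^{-y_0})+o(1)\big)\,n\omega.\tag{9}$$

*Step 3: lower bound.* Call $A$ *dominant* if every other segment of the line that meets $A$ has a lower score. Dominant segments are maximal and pairwise disjoint.

Fix $y_0\in\mathbb R$. Call a central segment $A$ *good* if it is a $(T+y_0)$-high strong peak and $G'(\tau(A)-1/T)$ holds. By the same computation as in Step 2, the expected total weight of the good segments is equivalent to the right side of (9).

Suppose that $A$ is good but not dominant. Then some segment $B\neq A$ of the line meets $A$ and has $\tau(B)\ge\tau(A)$. This $B$ is not close to $A$. Its length is not in $[R,R'/2]$, since by (8) the segment $B\cup A$ would then contradict $G'(\tau(A)-1/T)$. Only $O(T)$ scales remain. By (3), $B$ lies in a family of $O(T^3+TL)=o(e^T)$ cells, which depends only on the cell $Q$ of $A$.

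Corollary 1 shows that $Q$ contains such an $A$ with probability $o(e^{-T})$, and it contains at most one. So the expected weight of the good segments that are not dominant is at most
$$o(e^{-T})\sum_{\text{scales }h\le L}\varphi(2h)\frac{nT^2}h=o(n\omega).$$
Thus the dominant segments alone attain the bound (9) when $y_0$ is finite. Let $M_n(y_0)$ be the number of $(T+y_0)$-high maximal segments. Using Step 1, and letting $y_0\to-\infty$ for the last two relations, we obtain
$$\mathbb EM_n(y_0)\sim\big(1-\exp(-e^{-y_0})\big)\frac{C_p\,n}{T\ln n},\qquad\mathbb EM_n\sim\frac{C_p\,n}{T\ln n},\qquad\mathbb EU_n\sim\frac{nT}{\ln n}.\tag{10}$$
By monotonicity, the first relation persists when $y_0$ is replaced by $y_0+o(1)$.

*Step 4: convergence in $L^1$.* Let $V$ be one of $M_n$, $M_n(y_0+o(1))$ and $U_n$. Cut the line into $m=\lceil(\ln n)^3\rceil$ pieces whose lengths differ by at most one. Let $V_j$ be the same quantity for the $j$-th piece regarded as a line, with the same score threshold if there is one. Put $\Sigma=\sum_jV_j$.

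Replacing $n$ by the length of a piece changes $T$ by $o(1)$. So (10) gives $\mathbb E\Sigma\sim\mathbb EV$. The $V_j$ are independent and lie in $[0,2n/m]$. Hence
$$\operatorname{Var}\Sigma\le\frac{2n}m\,\mathbb E\Sigma=o\big((\mathbb EV)^2\big).$$

A maximal segment of the line that lies inside a piece is maximal in that piece. Therefore $V\le\Sigma+\Xi$, where $\Xi$ is the contribution of the maximal segments that cross a cut. The central ones contribute at most $2mL$, so Step 1 gives $\mathbb E\Xi=o(\mathbb EV)$. The nonnegative variable $\Sigma+\Xi-V$ thus has mean $o(\mathbb EV)$. It follows that $V/\mathbb EV\to1$ in $L^1$.

Finally, $e^{-T}\sim1/(\ln n\,(\ln\ln n)^2)$. Taking $y_0=-\ln x$ gives the second statement of Theorem 2. □

**Remark:** The proof shows that, in noise, all but a vanishing proportion of the maximal segments are dominant. They beat every segment that they meet, although Definition 1 only compares nested segments.

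## 8 Application to the number of false alarms

We now restore the detection threshold. The computation in [7] bounds the expected number of segments of the line with $P(k,l)\le\alpha$ by $\alpha\,n(n+1)/2$. Only maximal segments are reported, and the preceding estimates give the asymptotic value of their expected number.

**Proposition 6** *Fix $p\in(0,1)$, and let $\alpha=\alpha_n$ satisfy $\ln(1/\alpha)\asymp\ln n$. The expected number of maximal segments $A$ of $[1,n]$ with $P(S(A),|A|)\le\alpha$ is equivalent to $C_p\,n\,\alpha\ln(1/\alpha)$.*

**Proof:** Take $T=\ln(1/\alpha)$. A $T$-high maximal segment is a weak peak, unless it is $4T$-high or lies within $w$ of an end of the line. A cell of scale $h$ contains at most $g\le Ch/T$ maximal segments. At that scale, the line involves $O(nT^2/h)$ cells, and the segments within $w$ of an end involve $O(\eta T^2)$ cells. By Lemma 5, the two exceptions contribute $O(nT^2e^{-4T})$ and $O(\eta nTe^{-T})$. Proposition 2 then gives the upper bound.

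Conversely, the expected number of $T$-high strong peaks of length at most $T^2$ in the line is equivalent to $C_pnTe^{-T}$. They lie in $O(nT)$ cells. The support of each of these cells meets the supports of $O(T^3)$ cells of scale at most $n$. By Corollary 1, the expected number of these peaks that are not dominant is $o(nTe^{-T})$. □

In an $N\times N$ image, the threshold of [7] is $\alpha=\varepsilon/N^4$. For fixed $\varepsilon$, a line carrying $n\asymp N$ independent noise points therefore yields on average $(4C_p+o(1))\,\varepsilon\,n\ln N/N^4$ maximal $\varepsilon$-meaningful segments. This is smaller than the usual bound by a factor of order $N/\ln N$.

**Remark:** All these statements are limits for fixed $p$. In Theorems 2 and 3 the large parameter is $\ln\ln n$, so we do not claim that the equivalents are numerically accurate at the size of a digital image.

## References

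[1] D. Aldous, *Probability Approximations via the Poisson Clumping Heuristic*, Springer, 1989.

[2] E. Arias-Castro, D. Donoho and X. Huo, "Near-optimal detection of geometric objects by fast multiscale methods", *IEEE Trans. Inform. Theory* 51, 2402–2425, 2005.

[3] R. Arratia, L. Goldstein and L. Gordon, "Two moments suffice for Poisson approximations: the Chen–Stein method", *Ann. Probab.* 17, 9–25, 1989.

[4] J. T. Chang and Y. Peres, "Ladder heights, Gaussian random walks and the Riemann zeta function", *Ann. Probab.* 25, 787–802, 1997.

[5] D. A. Darling and P. Erdős, "A limit theorem for the maximum of normalized sums of independent random variables", *Duke Math. J.* 23, 143–155, 1956.

[6] A. Desolneux, L. Moisan and J.-M. Morel, "Meaningful alignments", *Int. J. Computer Vision* 40, 7–23, 2000.

[7] A. Desolneux, L. Moisan and J.-M. Morel, "Maximal meaningful events and applications to image analysis", *Ann. Statist.* 31, 1822–1851, 2003. Statement numbers refer to the preprint version.

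[8] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd edition, Wiley, 1971.

[9] T. E. Harris, "A lower bound for the critical probability in a certain percolation process", *Proc. Cambridge Philos. Soc.* 56, 13–20, 1960.

[10] W. Hoeffding, "Probability inequalities for sums of bounded random variables", *J. Amer. Statist. Assoc.* 58, 13–30, 1963.

[11] Z. Kabluchko, "Extreme-value analysis of standardized Gaussian increments", arXiv:0706.1849, 2007.

[12] Z. Kabluchko and Y. Wang, "Limiting distribution for the maximal standardized increment of a random walk", *Stochastic Process. Appl.* 124, 2014; arXiv:1211.3301.

[13] J. Pickands, "Upcrossing probabilities for stationary Gaussian processes", *Trans. Amer. Math. Soc.* 145, 51–73, 1969.

[14] W. L. Ruzzo and M. Tompa, "A linear time algorithm for finding all maximal scoring subsequences", *Proceedings of ISMB*, 234–241, 1999.

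[15] D. Siegmund, *Sequential Analysis: Tests and Confidence Intervals*, Springer, 1985.

[16] D. Siegmund and E. S. Venkatraman, "Using the generalized likelihood ratio statistic for sequential detection of a change-point", *Ann. Statist.* 23, 255–271, 1995.
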